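# Separating the handicap from the rank: finite-barrier methods for the Cartesian $P_*(\kappa)$-SCLCP at moderate accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known iteration bounds for the Cartesian $P_*(\kappa)$-linear complementarity problem over a symmetric cone of rank $r$ multiply $\sqrt r$ by a factor that grows with $\kappa$. We show that at moderate accuracy the two parameters can be separated. Assume that $\kappa$ and a bound $\zeta$ on the eigenvalues of some solution are known. After $\tilde O((1+\kappa)^3\varepsilon^{-2})$ iterations, a number independent of the rank and the dimension, we obtain a single linear optimization problem over a symmetric cone. Its optimal solutions are feasible for the complementarity problem and have gap at most $\varepsilon\zeta^2r$. Solving it approximately reduces the gap and the residual of the starting pair $(\zeta e,\zeta e)$ by the factor $\varepsilon$ in a total of
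$$\tilde O\big((1+\kappa)^3\varepsilon^{-2}+(r/\varepsilon)^{1/3}\big)$$
iterations, each solving one linear system in exact arithmetic. For fixed $\kappa$ and $\varepsilon$ this lowers the exponent of the rank from $1/2$ to $1/3$ for a class of nonmonotone problems. The method relies on barriers that are finite on the whole space.

**MSC:** 90C33; 90C51

**Keywords:** linear complementarity problem; Cartesian $P_*(\kappa)$-property; Euclidean Jordan algebra; finite barrier; iteration complexity

## 1 Introduction

Let $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_N$ be a product of simple Euclidean Jordan algebras of ranks $r_1,\dots,r_N$. Denote its dimension by $n$, its rank by $r$, its identity by $e$ and its cone of squares by $\mathcal K$, and put $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Given a linear map $\mathcal A:\mathcal V\to\mathcal V$ and $q\in\mathcal V$, the symmetric cone linear complementarity problem (SCLCP) asks for
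$$x\in\mathcal K,\qquad s=\mathcal A(x)+q\in\mathcal K,\qquad \langle x,s\rangle=0. \tag{1}$$
We assume throughout that $\mathcal A$ has the Cartesian $P_*(\kappa)$-property for a known $\kappa\ge0$:
$$\langle x,\mathcal A(x)\rangle\ge-4\kappa\sum_{j=1}^N\max\big\{0,\langle x^{(j)},[\mathcal A(x)]^{(j)}\rangle\big\}\qquad\text{for all }x\in\mathcal V. \tag{2}$$
The least such $\kappa$ is the handicap. When it is positive, $\mathcal A$ is not monotone and the gap $\langle x,\mathcal A(x)+q\rangle$ is not convex.

Kojima *et al.* [2] introduced this class over the nonnegative orthant. Luo and Xiu [3] developed interior-point methods (IPMs) for its Cartesian version. Lesaja *et al.* [4] treated eligible kernel functions, and Wang *et al.* [1] treated the finite barrier of Bai *et al.* [5]. The best of these bounds is $O((1+\kappa)\sqrt r\log(r/\varepsilon))$. For the orthant, Ma *et al.* [6] recently improved the linear dependence on $\kappa$, and E.-Nagy and Végh [7] replaced $\kappa$ by its optimally rescaled value. To our knowledge, no bound for this class in terms of $\kappa$, $r$ and the accuracy grows more slowly than $\sqrt r$, even at fixed accuracy.

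More is known for convex problems. Christiano *et al.* [8] and Chin *et al.* [9] obtained cube-root iteration bounds for approximate maximum flow and regression. For $\ell_\infty$-regression with $m$ rows, Carmon *et al.* [10] need $\tilde O(m^{1/3}\varepsilon^{-2/3})$ linear systems. Jambulapati *et al.* [11] replaced $m$ by the number of columns. All these arguments depend on convexity.

Wang *et al.* [1] ask whether algorithms for linear optimization carry over directly to (1). They also ask about infeasible methods and about scalings other than that of Nesterov and Todd. Their barrier is finite on the boundary of the cone, but their iterates are kept in the interior. We show that letting the iterates leave the cone removes the rank from the nonconvex part of the problem.

We use the customary hypothesis of infeasible IPMs (see, *e.g.*, [12]).

**Assumption B** A number $\zeta>0$ is known such that (1) has a solution with $x^*\preceq\zeta e$ and $s^*\preceq\zeta e$.

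We call $(x,s)$ an *$\varepsilon$-solution* if, for some $\nu\in[0,\varepsilon]$,
$$x,s\in\mathcal K,\qquad\langle x,s\rangle\le\varepsilon\zeta^2r,\qquad s-\mathcal A(x)-q=\nu\big(\zeta e-\mathcal A(\zeta e)-q\big). \tag{3}$$
Thus the gap and the residual of the pair $(\zeta e,\zeta e)$ are both reduced by the factor $\varepsilon$. An *iteration* consists of one linear system of order $n$ and a bounded number of spectral decompositions, in exact arithmetic. Our results are as follows.

1. Under Assumption B, $\tilde O((1+\kappa)^3\varepsilon^{-2})$ iterations reduce (1), up to a gap $\varepsilon\zeta^2r$, to one linear optimization problem over a symmetric cone (Theorem 6.1). Any algorithm for such problems therefore extends to (1) at this accuracy, with an additive cost that does not depend on $r$ or $n$.
2. Under Assumption B, an $\varepsilon$-solution is found in $\tilde O((1+\kappa)^3\varepsilon^{-2}+(r/\varepsilon)^{1/3})$ iterations (Theorem 6.2).
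3. Suppose instead that we start near the central path, and that the path grows by at most a known factor $\rho$ when its parameter is halved. Then each halving costs $\tilde O((1+\kappa)\rho^2)$ iterations, and the rank enters only through a logarithm (Theorem 6.3).

Up to logarithms, the second bound is below $\sqrt r$ whenever $(1+\kappa)^3\varepsilon^{-2}$ is. It does not improve the known worst-case bounds at high accuracy.

Several ingredients come from earlier work. Mangasarian [13] solved special complementarity problems by one linear program. Illés *et al.* [14] identified the optimal partition of a $P_*(\kappa)$ problem from points far along the central path. Quadratic continuations of the logarithm appear in [15], and merit functions of Fenchel type in [16]. Our convex subproblems are solved by the accelerated scheme of Monteiro and Svaiter [17], and the exponent $2/3$ in Lemma 5.6 is that of [10]. The main new steps are the rank-independent contraction under (2) in Theorem 5.1 and its use in Lemma 5.2.

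Section 2 collects algebraic tools, and Section 3 studies two finite barriers. The algorithm is described in Section 4 and analyzed in Section 5. Section 6 contains the iteration bounds, and Section 7 concludes.

We write $\bar\kappa=1+4\kappa$ and $\|x\|=\langle x,x\rangle^{1/2}$, and $x\preceq s$ means $s-x\in\mathcal K$. The notation $\tilde O$ hides logarithmic factors, and all implied constants are absolute. We put $\mathcal F=\{(x,s):s=\mathcal A(x)+q\}$.

## 2 Preliminaries

The facts on Jordan algebras used below are in [18]. Each $x$ has a spectral decomposition $x=\sum_ia_ic_i$ in a Jordan frame, and we set $F(x)=\sum_iF(a_i)c_i$ for $F:\mathbf R\to\mathbf R$. The inner product is associative and $\mathcal K$ is self-dual. The quadratic representation $P(u)$ is self-adjoint, depends quadratically on $u$, and maps $\mathcal K$ into $\mathcal K$. On $\operatorname{int}\mathcal K$, inversion reverses the order and $(P(u)x)^{-1}=P(u^{-1})x^{-1}$.

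The first lemma is the device behind Klein's trace inequality. It transfers scalar inequalities to elements that need not share a Jordan frame.

**Lemma 2.1** *Let $x=\sum_ia_ic_i$ and $y=\sum_kb_kd_k$ be spectral decompositions in $\mathcal V_j$, and let $\pi_{ik}=\langle c_i,d_k\rangle$. Then $\pi_{ik}\ge0$, and for all functions $F,G$,*
$$\langle F(x),G(y)\rangle=\sum_{i,k}\pi_{ik}F(a_i)G(b_k),\qquad
\big\langle F(x),(x-G(y))^2\big\rangle=\sum_{i,k}\pi_{ik}F(a_i)\big(a_i-G(b_k)\big)^2 .$$

*Proof* Self-duality gives $\pi_{ik}\ge0$, and bilinearity gives the first identity. Traces are covered by taking $F=1$ or $G=1$. For the second identity, expand the square and use $\langle F(x),x\circ G(y)\rangle=\langle F(x)\circ x,G(y)\rangle$. □

We use (2) only through the next lemma.

**Lemma 2.2** *Let $\Delta s=\mathcal A(\Delta x)$. If $\langle\Delta x^{(j)},\Delta s^{(j)}\rangle\le\alpha_j-\beta_j$ with $\alpha_j,\beta_j\ge0$ for all $j$, then $\sum_j\beta_j\le\bar\kappa\sum_j\alpha_j$.*

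*Proof* By (2), $-4\kappa\sum_j\alpha_j\le\langle\Delta x,\Delta s\rangle\le\sum_j\alpha_j-\sum_j\beta_j$. □

Applying the lemma to $2\langle u,v\rangle=\|u+v\|^2-\|u\|^2-\|v\|^2$ in each block gives
$$\|\Delta x\|^2+\|\Delta s\|^2\le\bar\kappa\|\Delta x+\Delta s\|^2 . \tag{4}$$
In particular, $I+\mathcal A$ is invertible.

For an idempotent $c\in\mathcal V$, define the linear function
$$\ell_c(x,s)=\langle e-c,x\rangle+\langle c,s\rangle .$$

**Lemma 2.3** *If $0\preceq x\preceq\gamma e$ and $0\preceq s\preceq\gamma e$, then $\langle x,s\rangle\le2\gamma\,\ell_c(x,s)$.*

*Proof* Put $c'=e-c$. We have $P(c+c')+P(c-c')=2P(c)+2P(c')$ and $P(c-c')x\succeq0$. Hence $x\preceq2P(c)x+2P(c')x$, and so
$$\langle x,s\rangle\le2\langle P(c)x,s\rangle+2\langle x,P(c')s\rangle .$$
Finally, $P(c)x\preceq\gamma c$ and $P(c')s\preceq\gamma c'$. □

## 3 Properties of the finite barrier functions

### 3.1 A truncated logarithmic barrier

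Fix $\mu\in(0,1)$ and define
$$f(t)=\begin{cases}\mu/t,&\mu\le t\le1,\\ 1+\mu-t,&\text{otherwise},\end{cases}\qquad\qquad
\psi(t)=-\frac\mu2-\int_{\sqrt\mu}^tf(z)\,dz .$$
The function $f$ is continuous and decreasing on $\mathbf R$. It satisfies
$$f(f(t))=t,\qquad tf(t)\le\mu,\qquad0\le t+f(t)\le2 . \tag{5}$$
Let $\bar t$ be the point of $[\mu,1]$ nearest to $t$, and put $\omega(t)=1/\bar t\in[1,1/\mu]$.

**Lemma 3.1** *For $t\ne t'$,*
$$\mu\,\omega(t)\le\frac{f(t)-f(t')}{t'-t}\le\omega(t).$$

*Proof* The quotient is a convex combination of $\mu/(\bar t\,\bar t')$ and $1$. Both numbers lie in $[\mu/\bar t,1/\bar t]$. □

For arbitrary $x,s\in\mathcal V$ define the barrier function and its partial gradients
$$\Psi(x,s)=\langle x,s\rangle+\operatorname{tr}\psi(x)+\operatorname{tr}\psi(s),\qquad g=s-f(x),\qquad h=x-f(s).$$
Put also $\Gamma_j=\langle g^{(j)},h^{(j)}\rangle$ and $\Gamma=\sum_j\Gamma_j$. If all eigenvalues of $x$ and $s$ lie in $[\mu,1]$, then $\Psi/\mu$ is the classical primal-dual logarithmic barrier.

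**Lemma 3.2** *For all $x,s,\Delta x,\Delta s\in\mathcal V$ and all $j$,*
$$\frac\mu2\max\{\|g\|^2,\|h\|^2\}\le\Psi(x,s)\le\Gamma, \tag{6}$$
$$\Gamma_j\ge\mu\big\langle\omega(x^{(j)}),(h^{(j)})^2\big\rangle,\qquad\Gamma_j\ge\mu\big\langle\omega(s^{(j)}),(g^{(j)})^2\big\rangle, \tag{7}$$
*and*
$$\begin{aligned}\Psi(x+\Delta x,s+\Delta s)\le{}&\Psi(x,s)+\langle g,\Delta x\rangle+\langle h,\Delta s\rangle+\langle\Delta x,\Delta s\rangle\\&+\tfrac12\langle\omega(x),(\Delta x)^2\rangle+\tfrac12\langle\omega(s),(\Delta s)^2\rangle .\end{aligned} \tag{8}$$

*Proof* We first argue with real numbers $a,b$. The locally Lipschitz function $b\mapsto bf(b)+\psi(f(b))+\psi(b)$ vanishes at $\sqrt\mu$. By (5) its derivative is zero almost everywhere, so it vanishes identically. With $\hat a=f(b)$ it follows that
$$ab+\psi(a)+\psi(b)=\int_{\hat a}^a\big(f(\hat a)-f(t)\big)\,dt .$$
By Lemma 3.1 the integral is at least $\frac\mu2(a-\hat a)^2$. Since $f$ is decreasing, it is at most $(b-f(a))(a-f(b))$. Lemma 3.1 also gives
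$$(b-f(a))(a-f(b))=(f(\hat a)-f(a))(a-\hat a)\ge\mu\,\omega(a)\,(a-f(b))^2 .$$
Now let $a$ and $b$ run over the eigenvalues of $x^{(j)}$ and $s^{(j)}$, and sum with the weights $\pi_{ik}$ of Lemma 2.1. Together with the symmetry between $x$ and $s$, this proves (6) and (7).

Integrating the upper bound of Lemma 3.1 gives
$$\psi(b)\le\psi(a)-f(a)(b-a)+\tfrac12\omega(a)(b-a)^2 .$$
Apply Lemma 2.1 blockwise to the pairs $(x,x+\Delta x)$ and $(s,s+\Delta s)$, and expand $\langle x+\Delta x,s+\Delta s\rangle$. This proves (8). □

By (7), $\Gamma_j\ge0$, with equality only if $g^{(j)}=h^{(j)}=0$.

### 3.2 A smooth finite barrier

The second barrier is defined on a Euclidean Jordan algebra $\mathcal U$ of rank $m$. Let $M=40m$, $\sigma=6\log M$ and $\lambda\in(0,1]$. Put
$$u(t)=\frac{\sqrt{t^2+4}-t}2+\frac1{M^{-1}+e^{\sigma t}},\qquad\varphi(t)=\frac\lambda2t^2-\int_0^tu(z)\,dz,\qquad\Phi(w)=\operatorname{tr}\varphi(w).$$
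The first term of $u$ behaves like $1/t$ for large $t$. The second is the exponential term of [1, 5], shifted to the origin and capped at $M$. Since $\varphi$ is real analytic, $\Phi$ is smooth.

**Lemma 3.3** *For all real $t$,*
$$u(t)\ge\frac1{1+\max\{t,0\}},\qquad tu(t)\le2,\qquad\lambda\le\varphi''(t)\le M\sigma,\qquad|\varphi'''(t)|\le\sigma\varphi''(t).$$
*If $t\le-1/6$, then $tu(t)\le-M/12$.*

*Proof* Call the two terms $u_1$ and $u_2$. The first inequality follows from $u_1=2/(t+\sqrt{t^2+4})$. The second follows from $tu_1=1-u_1^2$ and $0<u_2\le e^{-\sigma t}$.

We have $u_1'=-u_1/\sqrt{t^2+4}\in(-1,0)$ and $0<u_1''=2(t^2+4)^{-3/2}\le|u_1'|$. Also $u_2'=-\sigma u_2(1-u_2/M)\in[-M\sigma/4,0)$ and $|u_2''|\le\sigma|u_2'|$. These give the bounds on $\varphi''$ and $\varphi'''$.

If $t\le-1/6$, then $e^{\sigma t}\le1/M$, so $u_2\ge M/2$. □

**Lemma 3.4** *For all $w,v\in\mathcal U$,*
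$$\lambda\|v\|^2\le D^2\Phi(w)[v,v]\le M\sigma\|v\|^2,\qquad|D^3\Phi(w)[v,v,v]|\le9\sigma\|v\|\,D^2\Phi(w)[v,v].$$

*Proof* First let $W=\operatorname{diag}(a_i)$ and $V$ be complex Hermitian matrices. Brackets after $\varphi'$ denote divided differences, and we put $d_{ik}=\varphi'[a_i,a_k]\in[\lambda,M\sigma]$. By the Daleckii-Krein formulas [19, Section V.3], the second and third derivatives of $\operatorname{Tr}\varphi(W+tV)$ at $t=0$ are
$$S_2=\sum_{i,k}d_{ik}|V_{ik}|^2,\qquad S_3=2\sum_{i,k,l}\varphi'[a_i,a_k,a_l]V_{ik}V_{kl}V_{li}.$$
For $a\le b\le c$ with $a<c$ we have $\varphi'[a,b,c]=(c-a)^{-1}\int_a^c\varphi'''\chi$, where $\chi$ is the hat function with peak $1$ at $b$. Hence $|\varphi'[a,b,c]|\le\sigma\varphi'[a,c]$, and this also holds if $a=c$.

The number $\varphi'[a,c]$ is a convex combination of $\varphi'[a,b]$ and $\varphi'[b,c]$, so it does not exceed the larger of them. Therefore
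$$|\varphi'[a_i,a_k,a_l]|\le\sigma\big(\sqrt{d_{ik}d_{kl}}+\sqrt{d_{kl}d_{li}}+\sqrt{d_{li}d_{ik}}\big).$$
Let $B$ and $C$ have entries $\sqrt{d_{ik}}\,|V_{ik}|$ and $|V_{ik}|$. Then
$$|S_3|\le6\sigma\operatorname{Tr}(B^2C)\le6\sigma\|B\|_F^2\|C\|_F=6\sigma\|V\|_FS_2 .$$

In general, the subalgebra generated by $e,w,v$ is Euclidean. It is special by the Shirshov-Cohn theorem, which states that a unital Jordan algebra with two generators is special [20]. A spin factor with two generators has dimension at most three. By the classification in [18], each simple ideal of the subalgebra is therefore an algebra of real, complex or quaternionic Hermitian matrices.

On each ideal, the trace of $\mathcal U$ is a multiple, at least $1$, of the trace of that ideal. Writing quaternionic matrices as complex ones doubles the trace. Hence there are complex Hermitian $W_i,V_i$ and numbers $\gamma_i\ge1/2$ with
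$$\Phi(w+tv)=\sum_i\gamma_i\operatorname{Tr}\varphi(W_i+tV_i),\qquad\|v\|^2=\sum_i\gamma_i\|V_i\|_F^2 .$$
Since $\|V_i\|_F\le\sqrt2\|v\|$ and $6\sqrt2<9$, the lemma follows by summation. □

## 4 The algorithm for the Cartesian $P_*(\kappa)$-SCLCP

Dividing $q$, $x$ and $s$ by $\zeta$, we take $\zeta=1$ in Sections 4 and 5.

### 4.1 The truncated central path

The $\mu$-center of (1), if it exists, is the pair $(x(\mu),s(\mu))\in\mathcal F$ of interior points with $x(\mu)=\mu s(\mu)^{-1}$. We replace this equation by $x=f(s)$, which by (6) is equivalent to $\Psi(x,s)=0$. The two equations agree when the eigenvalues of $s$ lie in $[\mu,1]$. Phase I decreases $\Psi$ over the whole affine space $\mathcal F$, with no positivity constraint.

### 4.2 The search directions

Let $(x,s)\in\mathcal F$. For an unknown $\xi\in\mathcal V$ put
$$\tau_j=-\frac12-\frac{\langle g^{(j)}-h^{(j)},\xi^{(j)}\rangle}{2\Gamma_j},\qquad\Delta x^{(j)}=\xi^{(j)}+\tau_jh^{(j)},\qquad\Delta s^{(j)}=-\xi^{(j)}+\tau_jg^{(j)}, \tag{9}$$
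with $\tau_j=0$ if $\Gamma_j=0$. We determine $\xi$ from the linear system
$$\mathcal A(\Delta x)=\Delta s . \tag{10}$$
Substitution in (9) gives, for every $j$,
$$\langle g^{(j)},\Delta x^{(j)}\rangle+\langle h^{(j)},\Delta s^{(j)}\rangle=-\Gamma_j,\qquad
\langle\Delta x^{(j)},\Delta s^{(j)}\rangle=-\|\xi^{(j)}\|^2-\Gamma_j(\tau_j+\tau_j^2). \tag{11}$$
In a block of rank one with $x,s\in[\mu,1]$ and $xs\ne\mu$, the first identity is the usual Newton equation $s\Delta x+x\Delta s=\mu-xs$. In blocks of higher rank the direction is in general not the Nesterov-Todd direction.

**Lemma 4.1** *System (10) has a unique solution $\xi$.*

*Proof* The system is square. Its homogeneous version is obtained by deleting the term $-\frac12$ in (9). For that version $\langle\Delta x^{(j)},\Delta s^{(j)}\rangle=-\|\xi^{(j)}\|^2-\Gamma_j\tau_j^2$, so Lemma 2.2 forces $\xi=0$. □

### 4.3 The generic algorithm

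Phase I produces an idempotent $c$. Phase II then works in the algebra $\mathcal U=\mathcal V^4\times\mathbf R$ of rank $m=4r+1$, whose identity we also denote by $e$. It uses the affine subspace
$$\mathcal G=\Big\{\big(x,\ s,\ e-x,\ e-s,\ \eta-\ell_c(x,s)/r\big):(x,s)\in\mathcal F\Big\}.$$

**Phase I.** Input: $\mu\in(0,1)$ and a threshold $\Psi_*>0$.

1. Compute $(x,s)\in\mathcal F$ with $x+s=(1+\mu)e$.
2. While $\Psi(x,s)>\Psi_*$, solve (10) and set $(x,s):=(x,s)+\dfrac\mu{6\bar\kappa}(\Delta x,\Delta s)$.
3. Return $(x,s)$ and the sum $c$ of the spectral idempotents of $s$ whose eigenvalues are below $\sqrt\mu$.

**Phase II.** Input: $c$ and $\eta\in(0,1)$.

1. Set $a:=e\in\mathcal U$ and $\nu:=1$.
2. While $\nu>\eta$:
   - Set $\lambda:=\nu/48$ and $\hat{\mathcal G}:=P(a^{-1/2})\mathcal G$.
   - Find $w\in\hat{\mathcal G}$ at which the gradient of $\Phi|_{\hat{\mathcal G}}$ has norm at most $\sqrt\lambda$. Use the method of Lemma 5.6, started at the point of least norm of $\hat{\mathcal G}$.
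   - Set $a:=\frac14a+\frac{3-\nu}4P(a^{1/2})w+\frac\nu4e$, and then $\nu:=\nu/2$.
3. Return the first two components of $a$.

The space $\mathcal G$ is parametrized by $x$. A Newton step in Phase II is therefore a system of order $n$. Its matrix is $H_1+\mathcal A^TH_2\mathcal A$ plus a term of rank one, where $H_1$ and $H_2$ are positive definite and block diagonal.

## 5 Analysis of the algorithm

### 5.1 Decrease of the barrier function in Phase I

**Theorem 5.1** *The starting point of Phase I satisfies $\Psi\le r$. Each further iteration multiplies $\Psi$ by at most $1-\mu/(12\bar\kappa)$.*

*Proof* At the start, $x$ and $s$ share a Jordan frame and have eigenvalues $a_i$ and $b_i=1+\mu-a_i$. The term $(b_i-f(a_i))(a_i-f(b_i))$ of $\Gamma$ is zero if $a_i\notin[\mu,1]$, and at most $1$ otherwise. So $\Psi\le\Gamma\le r$ by (6).

Now consider a step. We have $-\tau-\tau^2\le\frac12-\frac12\tau^2$. Thus (11) and Lemma 2.2 give
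$$\|\xi\|^2+\sum_j\Gamma_j\tau_j^2\le\bar\kappa\,\Gamma .$$
The quadratic form $v\mapsto\langle\omega(x),v^2\rangle$ is nonnegative and at most $\|v\|^2/\mu$. By (9) and (7),
$$\tfrac12\langle\omega(x),(\Delta x)^2\rangle\le\langle\omega(x),\xi^2\rangle+\sum_j\tau_j^2\big\langle\omega(x^{(j)}),(h^{(j)})^2\big\rangle\le\frac1\mu\Big(\|\xi\|^2+\sum_j\Gamma_j\tau_j^2\Big)\le\frac{\bar\kappa\,\Gamma}\mu .$$
The same bound holds for $\frac12\langle\omega(s),(\Delta s)^2\rangle$. Moreover $\langle\Delta x,\Delta s\rangle\le\Gamma/4$ by (11). Inserting these bounds and the first identity of (11) in (8), we obtain
$$\Psi(x+\alpha\Delta x,s+\alpha\Delta s)\le\Psi(x,s)-\alpha\Gamma+\frac{3\bar\kappa}\mu\alpha^2\Gamma .$$
For $\alpha=\mu/(6\bar\kappa)$ the decrease is at least $\mu\Gamma/(12\bar\kappa)$, and $\Gamma\ge\Psi$ by (6). □

The step size does not depend on the rank because (8) holds for every displacement. This is where the finiteness of the barrier is used.

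### 5.2 The output of Phase I

**Lemma 5.2** *Let $(x,s)\in\mathcal F$ satisfy $\Psi(x,s)\le\mu^3r/(18\bar\kappa)$, and define $c$ as in Phase I. Then every solution of (1) with $x^*,s^*\preceq e$ satisfies*
$$\ell_c(x^*,s^*)\le2\bar\kappa\sqrt\mu\,r .$$

*Proof* By (6), $\|h\|\le\mu\sqrt r/(3\sqrt{\bar\kappa})$. We have $x+s=h+f(s)+s$. Both $f(s)+s$ and $x^*+s^*$ lie between $0$ and $2e$, so $\|x+s-x^*-s^*\|\le3\sqrt r$. Now (4) gives $\|s-s^*\|\le3\sqrt{\bar\kappa r}$, and hence
$$\sum_j\big|\langle h^{(j)},(s-s^*)^{(j)}\rangle\big|\le\mu r . \tag{12}$$

Fix $j$ and write $s^{(j)}=\sum_ib_id_i$. Put
$$a_i=f(b_i),\qquad p_i=\langle d_i,x^{*(j)}\rangle\in[0,1],\qquad p_i'=\langle d_i,s^{*(j)}\rangle\in[0,1].$$
Since $x=f(s)+h$ and $\langle x^{*(j)},s^{*(j)}\rangle=0$,
$$\langle(x-x^*)^{(j)},(s-s^*)^{(j)}\rangle=\sum_i(a_ib_i-a_ip_i'-b_ip_i)+\langle h^{(j)},(s-s^*)^{(j)}\rangle .$$

Suppose that $b_i\ge\sqrt\mu$. If $a_i\ge0$, then $a_i(b_i-p_i')\le a_ib_i\le\mu$ by (5). If $a_i<0$, then $b_i>1\ge p_i'$, so $a_i(b_i-p_i')<0$. In both cases the $i$th term is at most $\mu-\sqrt\mu\,p_i$.

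If $b_i<\sqrt\mu$, then $a_i>\sqrt\mu$. By symmetry the $i$th term is at most $\mu-\sqrt\mu\,p_i'$.

Let $\ell_j\ge0$ be the contribution of block $j$ to $\ell_c(x^*,s^*)$. We have shown that
$$\langle(x-x^*)^{(j)},(s-s^*)^{(j)}\rangle\le\mu r_j+\big|\langle h^{(j)},(s-s^*)^{(j)}\rangle\big|-\sqrt\mu\,\ell_j .$$
Lemma 2.2 and (12) yield $\sqrt\mu\,\ell_c(x^*,s^*)\le2\bar\kappa\mu r$. □

**Lemma 5.3** *Suppose that the $\mu$-center exists and that $x(\mu),s(\mu)\preceq e$. If $(x,s)\in\mathcal F$ and $\Psi(x,s)\le\mu^5/(8\bar\kappa)$, then*
$$\tfrac12x(\mu)\preceq x\preceq\tfrac32x(\mu),\qquad\tfrac12s(\mu)\preceq s\preceq\tfrac32s(\mu).$$

*Proof* The eigenvalues of $x(\mu)$ and $s(\mu)$ lie in $[\mu,1]$, so $x(\mu)=f(s(\mu))$. Put $d=s-s(\mu)$. By Lemmas 2.1 and 3.1, in each block the inner product of $f(s)-f(s(\mu))$ with $d$ is at most $-\mu\|d^{(j)}\|^2$. Therefore
$$\langle(x-x(\mu))^{(j)},d^{(j)}\rangle\le\langle h^{(j)},d^{(j)}\rangle-\mu\|d^{(j)}\|^2\le\frac{\|h^{(j)}\|^2}{2\mu}-\frac\mu2\|d^{(j)}\|^2 .$$
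Lemma 2.2 and (6) give $\|d\|^2\le2\bar\kappa\Psi/\mu^3\le\mu^2/4$. As $s(\mu)\succeq\mu e$, the claim for $s$ follows. The proof for $x$ is the same, with $g$ in place of $h$. □

### 5.3 The outer iterations of Phase II

**Lemma 5.4** *Suppose that $\mathcal G$ contains a point $z$ with $0\preceq z\preceq e$. Then Phase II maintains*
$$a\in(1-\nu)\mathcal G+\nu e,\qquad a\succeq\tfrac\nu2e,\qquad\langle a^{-1},z\rangle\le24m . \tag{13}$$
*In each outer iteration, the minimizer of $\Phi$ on $\hat{\mathcal G}$ has norm at most $\sqrt{6m/\lambda}$.*

*Proof* Conditions (13) hold at the start. Assume them and put $\hat z=P(a^{-1/2})z\in\hat{\mathcal G}$. Then $0\preceq\hat z\preceq a^{-1}\preceq\frac2\nu e$ and $\operatorname{tr}\hat z\le24m$. Hence $\lambda\|\hat z\|^2\le m$.

The gradient of $\Phi$ at $w$ is $\lambda w-u(w)$. The stopping rule for $w$ therefore gives
$$\langle\lambda w-u(w),\hat z-w\rangle\ge-\sqrt\lambda\,\|\hat z-w\|\ge-\tfrac12-\tfrac\lambda2\|\hat z-w\|^2 .$$
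Use $2\langle w,\hat z-w\rangle=\|\hat z\|^2-\|w\|^2-\|\hat z-w\|^2$ and Lemma 3.3 to obtain
$$0\le\langle u(w),\hat z\rangle+\tfrac\lambda2\|w\|^2\le\langle u(w),w\rangle+m\le3m . \tag{14}$$
The exact minimizer also satisfies the stopping rule, so (14) proves the last assertion.

If $w$ had an eigenvalue at most $-1/6$, Lemma 3.3 would give $\langle u(w),w\rangle+m\le3m-M/12<0$. This contradicts (14). So every eigenvalue $t$ of $w$ exceeds $-1/6$, and
$$\frac14+\frac{3-\nu}4t\ge\frac{1+\max\{t,0\}}8\ge\frac1{8u(t)} .$$
The new point $a_+$ thus satisfies
$$P(a^{-1/2})\big(a_+-\tfrac\nu4e\big)\succeq\tfrac18u(w)^{-1}\succ0 .$$
It follows that $a_+\succeq\frac\nu4e$ and, by (14), that
$$\langle a_+^{-1},z\rangle=\big\langle(P(a^{-1/2})a_+)^{-1},\hat z\big\rangle\le8\langle u(w),\hat z\rangle\le24m .$$
Finally, in $a_+$ the points of $\mathcal G$ have total weight $\frac{1-\nu}4+\frac{3-\nu}4=1-\frac\nu2$, and $e$ has weight $\frac\nu2$. □

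### 5.4 The inner iterations of Phase II

In this subsection $F$ is a smooth convex function on a Euclidean affine space such that
$$D^2F(w)[v,v]\le\Lambda\|v\|^2,\qquad|D^3F(w)[v,v,v]|\le\beta\|v\|\,D^2F(w)[v,v]. \tag{15}$$

We need two facts about a standard self-concordant function [21, Theorems 4.1.13 and 4.1.14]. Suppose that its Newton decrement at a point is $\delta<1$. Then the distance to the minimizer, in the local norm at that point, is at most $\delta/(1-\delta)$. After one Newton step the decrement is at most $(\delta/(1-\delta))^2$.

**Lemma 5.5** *Let $\beta=1$, $T>0$ and $\|\nabla F(y)\|\ge\gamma>0$. Let $D$ be the distance from $y$ to the minimizer of $TF+\frac12\|\cdot-y\|^2$. Then*
$$O\Big((1+D)\log\big(2+D+T\Lambda+\tfrac1{T\gamma}\big)\Big)$$
*Newton steps suffice to find $w$ with*
$$\|T\nabla F(w)+w-y\|\le\tfrac12\|w-y\| . \tag{16}$$
*Every such $w$ satisfies $D\le\frac32\|w-y\|$.*

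*Proof* Put $F_t=tF+\frac12\|\cdot-y\|^2$. Its Hessian dominates the identity, so (15) makes $F_t$ standard self-concordant. Let $\delta_t$ denote its decrement. The distance from $w$ to the minimizer of $F_T$ is at most $\|\nabla F_T(w)\|$, which proves the last assertion. We also have
$$T\gamma\le T\|\nabla F(y)\|=\|\nabla F_T(y)\|\le(1+T\Lambda)D . \tag{17}$$

Start with $w=y$ and $t=\min\{T,1/(9\|\nabla F(y)\|)\}$, so that $\delta_t(w)\le1/9$. Let $t'=\min\{T,(1+b)t\}$, where $b=1/(8+8\|w-y\|)$. The Hessian increases with $t$, and
$$\nabla F_{t'}(w)=\frac{t'}t\nabla F_t(w)-\Big(\frac{t'}t-1\Big)(w-y).$$
Hence $\delta_{t'}(w)\le\frac19+\frac18<\frac14$, and one Newton step restores $\delta_{t'}\le1/9$. Repeat this until $t=T$.

The distance from $y$ to the minimizer of $F_t$ is nondecreasing in $t$. So $\|w-y\|\le D+1/8$ throughout. By (17), we reach $T$ within the stated number of steps.

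Further Newton steps at least halve $\delta_T$, and $\|\nabla F_T(w)\|\le\sqrt{1+T\Lambda}\,\delta_T(w)$. Once $\|\nabla F_T(w)\|\le D/3$, we have $\|w-y\|\ge2D/3$ and (16) holds. The lower bound on $D$ in (17) bounds the number of these steps. □

**Lemma 5.6** *Let (15) hold with $\beta,\Lambda\ge1$. Suppose that $F$ has a minimizer $w^*$ within distance $R\ge1$ of a given point $w_0$. For $\gamma\in(0,1]$, a point with $\|\nabla F\|\le\gamma$ can be found in $O((\beta R)^{2/3}L^2)$ Newton steps, where $L=\log(2\beta\Lambda R/\gamma)$.*

*Proof* Replacing $F(w)$ by $\beta^2F(w/\beta)$ and $R$ by $\beta R$, we may take $\beta=1$. Put
$$\theta=\tfrac12R^{-2/3},\qquad A_k=\Lambda^{-1}(1-\theta)^{-k},\qquad T_k=\theta^2A_{k+1},\qquad v_0=w_0 .$$
At stage $k$ let $y_k=(1-\theta)w_k+\theta v_k$. Stop if the gradient at $w_k$ or at $y_k$ has norm at most $\gamma$. Otherwise obtain $w_{k+1}$ from Lemma 5.5 with $y=y_k$ and $T=T_k$, and set
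$$p_k=\nabla F(w_{k+1}),\qquad d_k=w_{k+1}-y_k,\qquad v_{k+1}=v_k-\theta A_{k+1}p_k .$$

Let $E_k=A_k(F(w_k)-F(w^*))+\frac12\|v_k-w^*\|^2$, so that $E_0\le R^2$. By convexity, the first term of $E_k$ increases at stage $k$ by at most
$$\big\langle p_k,A_k(w_{k+1}-w_k)+\theta A_{k+1}(w_{k+1}-w^*)\big\rangle=A_{k+1}\langle p_k,d_k\rangle+\theta A_{k+1}\langle p_k,v_k-w^*\rangle .$$
Adding the change in the second term and using (16), we get
$$E_{k+1}-E_k\le\frac{\|T_kp_k+d_k\|^2-\|d_k\|^2}{2\theta^2}\le-\frac{3\|d_k\|^2}{8\theta^2}.$$
Consequently
$$\sum_k\|d_k\|^2\le3\theta^2R^2,\qquad\|\nabla F(w_k)\|^2\le2\Lambda\big(F(w_k)-F(w^*)\big)\le\frac{2\Lambda R^2}{A_k}.$$

A stage that does not stop therefore has $A_k\le2\Lambda R^2/\gamma^2$, and there are $K=O(L/\theta)$ such stages. In each of them $\theta^2/\Lambda\le T_k\le A_k$ and $D\le\frac32\|d_k\|\le2R$. So the logarithm in Lemma 5.5 is $O(L)$. By the Cauchy-Schwarz inequality, the total number of steps is
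$$O(L)\sum_k(1+\|d_k\|)=O\big(L(K+\sqrt K\,\theta R)\big)=O(R^{2/3}L^2).\qquad\square$$

## 6 Complexity of the algorithm

### 6.1 Reduction to one linear optimization problem

**Theorem 6.1** *Let (2) and Assumption B hold, and let $\eta\in(0,1)$. After scaling to $\zeta=1$, run Phase I with $\mu=(\eta/(2\bar\kappa))^2$ and $\Psi_*=\mu^3r/(18\bar\kappa)$. It stops after at most*
$$1+\Big\lceil336\,\bar\kappa^3\eta^{-2}\log\frac{3\bar\kappa}\eta\Big\rceil$$
*iterations. Its idempotent $c$ satisfies $\ell_c(x^*,s^*)\le\eta\zeta r$ for every solution of (1) with $x^*,s^*\preceq\zeta e$. The problem*
$$\min\big\{\ell_c(x,s):\ s=\mathcal A(x)+q,\ \ 0\preceq x\preceq\zeta e,\ \ 0\preceq s\preceq\zeta e\big\} \tag{18}$$
*has optimal solutions, and all of them satisfy $\langle x,s\rangle\le2\eta\zeta^2r$.*

*Proof* By Theorem 5.1, Phase I takes at most $\lceil12\bar\kappa\mu^{-1}\log(18\bar\kappa/\mu^3)\rceil$ steps after its initialization. Here $12\bar\kappa/\mu=48\bar\kappa^3/\eta^2$ and $18\bar\kappa/\mu^3\le(3\bar\kappa/\eta)^7$.

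Lemma 5.2 gives the bound on $\ell_c(x^*,s^*)$. The feasible set of (18) is compact and contains $(x^*,s^*)$. So the minimum is attained and is at most $\eta\zeta r$. Lemma 2.3 completes the proof. □

### 6.2 Iteration bound for the complete method

**Theorem 6.2** *Let (2) and Assumption B hold, let $\varepsilon\in(0,1)$, and put $\eta=\varepsilon/12$. Phase I as in Theorem 6.1, followed by Phase II, returns an $\varepsilon$-solution after*
$$O\Big(\frac{(1+\kappa)^3}{\varepsilon^2}\log\frac{2+\kappa}\varepsilon+\Big(\frac r\varepsilon\Big)^{1/3}\log^{8/3}\frac{2r}\varepsilon\Big)$$
*iterations.*

*Proof* Take $\zeta=1$. By Theorem 6.1, the point $z\in\mathcal G$ corresponding to $(x^*,s^*)$ satisfies $0\preceq z\preceq e$. Thus Lemma 5.4 applies.

The point of least norm of $\hat{\mathcal G}$ is the orthogonal projection of the origin. Its distance to the minimizer of $\Phi|_{\hat{\mathcal G}}$ is therefore at most $R=\sqrt{288m/\nu}$. By Lemma 3.4 we may use Lemma 5.6 with $\beta=9\sigma$, $\Lambda=M\sigma$ and $\gamma=\sqrt\lambda$. An outer iteration then costs
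$$O\big((m/\nu)^{1/3}\log^{8/3}(2m/\eta)\big)$$
Newton steps. Summing over the values $\nu=1,\frac12,\frac14,\dots$ that exceed $\eta$, and adding Phase I, gives the stated bound.

At termination $\nu\le\eta$. By (13) the output has the form
$$(\tilde x,\tilde s)=(1-\nu)(x,s)+\nu(e,e),\qquad(x,s)\in\mathcal F,$$
which gives the residual equation in (3). The first four components of $a\succ0$ show that $0\preceq\tilde x,\tilde s\preceq(1+\nu)e$. The last component shows that $(1-\nu)\ell_c(x,s)\le(\eta+\nu)r$. Since $\ell_c(e,e)=r$, we get $\ell_c(\tilde x,\tilde s)\le3\eta r$. Lemma 2.3 now yields $\langle\tilde x,\tilde s\rangle\le12\eta r=\varepsilon r$. □

### 6.3 Iteration bound for a large-update method

Our last result replaces Assumption B by a condition on the central path. It gives strictly feasible output at any accuracy.

**Theorem 6.3** *Let (2) hold. Suppose that the $\mu$-centers exist for $0<\mu\le\mu^0$ and satisfy*
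$$x(\mu/2)\preceq\rho\,x(\mu),\qquad s(\mu/2)\preceq\rho\,s(\mu)$$
*for a known $\rho\ge1$. Let a point $w$ with $\frac12x(\mu^0)\preceq w\preceq2x(\mu^0)$ be given. For $0<\varepsilon\le r\mu^0$, a strictly feasible pair with $\langle x,s\rangle\le\varepsilon$ can be found in*
$$O\Big((1+\kappa)\rho^2\log\big((2+\kappa)\rho r\big)\log\frac{2r\mu^0}\varepsilon\Big)$$
*iterations.*

*Proof* Suppose that $\frac12x(\mu)\preceq w\preceq2x(\mu)$. Change variables to
$$\hat x=\frac{P(w^{-1/2})x}{2\rho},\qquad\hat s=\frac{P(w^{1/2})s}{2\rho\mu}.$$
This multiplies all blockwise inner products by the same positive number, so (2) is preserved. The $\mu/2$-center becomes the $\hat\mu$-center, with $\hat\mu=1/(8\rho^2)$. Both of its components are at most $e$, because
$$x(\mu/2)\preceq2\rho w,\qquad s(\mu/2)\preceq\rho\mu\,x(\mu)^{-1}\preceq2\rho\mu\,w^{-1}.$$

Run Phase I on the scaled problem with parameter $\hat\mu$ and $\Psi_*=\hat\mu^5/(8\bar\kappa)$. By Theorem 5.1 this takes $O(\bar\kappa\rho^2\log(2\bar\kappa\rho r))$ iterations. By Lemma 5.3, the resulting pair in the original variables lies between $\frac12$ and $\frac32$ times the $\mu/2$-center. It is therefore strictly feasible and has gap at most $\frac98r\mu$. Its first component serves as the next $w$. After $O(\log(2r\mu^0/\varepsilon))$ such updates the gap is at most $\varepsilon$. □

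The factor $\rho$ may grow with $r$, so Theorem 6.3 is not a worst-case improvement. It shows that a large update is cheap unless the center itself expands strongly in some direction.

## 7 Conclusions and remarks

For a Cartesian $P_*(\kappa)$-SCLCP with a known bound on a solution, the cost of reaching relative accuracy $\varepsilon$ splits into two parts. Finding an approximately correct complementary face takes a number of iterations that depends only on $\kappa$ and $\varepsilon$. The remaining problem is convex, and its cost depends only on $r$ and $\varepsilon$. Phase I uses only that the direction space of $\mathcal F$ has dimension $n$ and satisfies Lemma 2.2, so the same analysis covers horizontal problems with these two properties.

We have not proved that the exponents in $(1+\kappa)^3\varepsilon^{-2}$ are optimal. Lowering $\varepsilon^{-2}$ to $\varepsilon^{-1}$ would, for fixed $\kappa$, extend the improvement over $\sqrt r$ from $\varepsilon\gg r^{-1/4}$ to $\varepsilon\gg r^{-1/2}$. It also remains open whether a number of convex subproblems polynomial in $\kappa$, $\log r$ and $\log(1/\varepsilon)$ suffices without the growth condition of Theorem 6.3.
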